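# THE CRITICAL TIME FOR OPTIMAL ARCS IN AUTONOMOUS PROBLEMS OF LAGRANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that a problem of Lagrange, convex in the velocity, has optimal arcs on all sufficiently short intervals if the concave hull of its Hamiltonian is suitably bounded. He left the admissible length unestimated and gave a sufficient condition for it to be infinite. For autonomous problems of this class we bound the length from below by a multiple of $\inf\int\rho(\lambda)^{-2}d\lambda$. The infimum is over the faces of a recession cone, and $\rho(\lambda)$ is the largest radius of a complex disc about the real point $\lambda$ carrying a polynomial family of eigenvectors with real parts in the relative interior of the face.

When the Lagrangian is also convex and semialgebraic, and every interval has a feasible arc, the divergence of these integrals is necessary and sufficient for optimal arcs to exist on all intervals, and it is decidable. In the same class, the minimum value function is superlinear in each endpoint exactly when a similar radius is $O(|\lambda|^{1/2})$. Examples show that the threshold is attained, that real eigenvectors do not detect it, and that the necessity statements fail for general convex Lagrangians.

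## 1. Statement of main results

Let $L:R^n\times R^n\to(-\infty,+\infty]$ be lower semicontinuous, and convex in its second argument. An *arc* is an absolutely continuous function on a compact interval. We study

$$F(T,c_0,c_1)=\inf\Big\{\int_0^T L(x(t),\dot x(t))\,dt\ \Big|\ x(0)=c_0,\ x(T)=c_1\Big\}.\tag{1.1}$$

Put

$$M(p,w)=\sup_{x,v}\{w\cdot x+p\cdot v-L(x,v)\},\qquad E=\{(p,w)\mid M(p,w)<+\infty\}.$$

Two further assumptions, both taken from Rockafellar's paper [11], are in force throughout. The first is that $F(T,\cdot,\cdot)$ is not identically $+\infty$ for any $T$. The second is that

$$\text{for every }p\in R^n\text{ there is a }w\text{ with }(p,w)\in E.\tag{1.2}$$

Condition (1.2) says that $H_0$, the upper semicontinuous concave hull in $x$ of the Hamiltonian, is nowhere $+\infty$.

By [11, Theorem 1] there is then an $\epsilon>0$ such that (1.1) is attained for all endpoints when $T\le\epsilon$. By [11, Theorem 2] no restriction on $T$ is needed if a certain recession function $H_1$ of $H_0$ is also nowhere $+\infty$. Our purpose is to estimate $\epsilon$ and to find how far the condition on $H_1$ can be weakened.

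Let $L_0$ be the greatest lower semicontinuous convex minorant of $L$. It satisfies our assumptions and has the same set $E$. Its recession function and the effective domain of that function are [9, Theorem 13.3]

$$L_\infty(x,v)=\sup\{w\cdot x+p\cdot v\mid(p,w)\in E\},\qquad D=\{(x,v)\mid L_\infty(x,v)<+\infty\}.$$

Write $I(x)=\int L_\infty(x,\dot x)\,dt$. A *loop of length $T$* is an arc $x\not\equiv0$ on $[0,T]$ with $x(0)=x(T)=0$ and $I(x)\le0$. The *critical time* $T^*$ is the infimum of the lengths of loops, or $+\infty$ if there are none. A *dual arc* is an arc $p$ with $(p,\dot p)\in E$ almost everywhere.

**Theorem 1.** (a) *If $0<T<T^*$, there is a dual arc on $[0,T]$. The infimum (1.1) is attained for all endpoints, $F$ is lower semicontinuous on $[0,T]\times R^n\times R^n$, and $F(T,\cdot,\cdot)$ has an affine minorant.*

(b) *If $T>T^*$, there is no dual arc on $[0,T]$. If moreover $L$ is convex, then $F(T,\cdot,\cdot)=-\infty$ wherever it is not $+\infty$.*

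Thus $T^*$ is the supremum of the existence times that can be deduced from $H_0$. It need not be algebraic in the data. For the lower semicontinuous extension of $v^2/4x-x$ from $x>0$, dual arcs are the solutions of $\dot p\le-1-p^2$, and $T^*=\pi$.

We compare $T^*$ with a quantity built from finite-dimensional problems. If $u(\zeta)$ is a polynomial in one complex variable with coefficients in $R^d$, the corresponding capital letter denotes

$$U(\zeta)=(u(\zeta),\zeta u(\zeta)).$$

For a convex cone $C\subset R^d\times R^d$, which need not contain $0$, and for real $\lambda$, let $\rho_C(\lambda)$ be the supremum of the $r\ge0$ such that some nonzero $u$ of degree at most $n$ satisfies

$$\operatorname{Re}U(\zeta)\in C\quad\text{whenever }|\zeta-\lambda|<r.\tag{1.3}$$

At real $\zeta$ this says that $u(\zeta)$, if nonzero, is an eigenvector of the relation $C$ with eigenvalue $\zeta$. Since $\rho_C(\lambda')\ge\rho_C(\lambda)-|\lambda'-\lambda|$, the function $\rho_C$ is either identically $+\infty$ or Lipschitz with constant 1.

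The closed convex cone

$$K=\{((x,y),(v,\alpha))\in R^{n+1}\times R^{n+1}\mid L_\infty(x,v)\le\alpha\}$$

is the disjoint union of the relative interiors of its faces [9, Theorem 18.2]. We call these its *open faces*. The one containing $0$ is $K\cap(-K)$. Define

$$\Theta=\inf\Big\{\int_{-\infty}^{+\infty}\frac{d\lambda}{\rho_C(\lambda)^2}\ \Big|\ C\text{ an open face of }K,\ 0\notin C\Big\}.\tag{1.4}$$

**Theorem 2.** *One has $\Theta>0$ and*

$$T^*\ge\frac{\Theta}{32\pi^2(n+1)^2}.$$

*In particular, if $\Theta=+\infty$, optimal arcs exist for all intervals and all endpoints.*

The main result is that the last condition is exact for *semialgebraic* $L$, meaning that the epigraph of $L$ is a finite Boolean combination of sets given by polynomial inequalities.

**Theorem 3.** *If $L$ is semialgebraic, the following are equivalent.*

(a) *$T^*=+\infty$.*

(b) *$\Theta=+\infty$.*

(c) *For each open face $C$ of $K$ with $0\notin C$, either $\rho_C$ has a zero, or $\rho_C(\lambda)=O(|\lambda|^{1/2})$ in at least one of the limits $\lambda\to+\infty$, $\lambda\to-\infty$.*

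**Corollary.** *If $L$ is convex and semialgebraic, optimal arcs exist for all intervals and all endpoints if and only if* (c) *holds. An algorithm decides* (c) *from a description of $L$ with real algebraic coefficients.*

For the growth of $F$ there is a criterion that involves no faces.

**Theorem 4.** (a) *Suppose that $\int\rho_D^{-2}d\lambda$ diverges over every half-line, as it does if $\rho_D(\lambda)=O(|\lambda|^{1/2})$ for $|\lambda|\to\infty$. Then $T^*=+\infty$, and for every $T>0$*

$$\frac{F(T,c_0,c_1)}{|c_0|+|c_1|}\to+\infty\quad\text{as one endpoint tends to infinity and the other stays bounded.}\tag{1.5}$$

(b) *If $L$ is convex and semialgebraic, and $\rho_D(\lambda)$ is not $O(|\lambda|^{1/2})$ for $|\lambda|\to\infty$, then (1.5) fails for every $T>0$.*

For comparison, $H_1(x,p)=\sup\{p\cdot v\mid(x,v)\in D\}$ by [11, (2.36)]. If this concave, positively homogeneous function of $x$ is nowhere $+\infty$, it has a linear majorant, and it follows that $|v|\le A|x|$ on $D$ for some $A$. Then $\rho_D(\lambda)=0$ for $|\lambda|>A$. Theorem 4 therefore allows a radius of order $|\lambda|^{1/2}$ where [11] requires radius zero, although (1.5) is weaker than the growth condition $(G_\infty)$ obtained there.

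The later assumptions of Rockafellar and Wolenski [13] also force $|v|\le A|x|$ on $D$. The global existence conditions of Olech [7] and Rockafellar [12] restrict the joint growth of the Hamiltonian in $|x|$ and $|p|$. They are sufficient conditions, and they cover some problems that violate (1.2). The existence theory in the small of Clarke and Vinter [4] is local in the endpoints as well as in time.

Theorem 1 is mainly a reformulation. The duality between dual feasibility and recession arcs is due to Rockafellar [10]; see also Pennanen and Perkkiö [8]. Theorems 2, 3 and 4 appear to be new. Their closest relative is the controllability theorem of Aubin, Frankowska and Olech [1], which tests an everywhere defined closed convex process by the real eigenvectors and invariant subspaces of its adjoint. Example 1 below shows that real eigenvectors cannot settle the present question.

We assert nothing at $T=T^*$ and give no numerical upper bound for $T^*$. For an individual nonconvex $L$, our conditions for the existence of optimal arcs are only sufficient.

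## 2. Preliminary facts

Take a simplex containing the unit ball of $R^n$ and lift its vertices to $E$ by (1.2). As in [11, Lemma 4], this gives a matrix $B$ and a vector $w_0$ such that

$$(p,Bp+w_0)\text{ lies in a fixed polytope contained in }E\text{ if }|p|\le1.\tag{2.1}$$

From (2.1) and (1.2) we obtain, for some $a>0$,

$$L_\infty(x,v)\ge|v|-a|x|,\qquad L_\infty(0,v)=+\infty\ \text{ if }v\ne0.\tag{2.2}$$

For an arc $x$ write $X=(x,\dot x)$. If $I(x)<+\infty$, then $L_\infty(X)$ is summable. As $L_\infty$ is a supremum of linear functions, we then have

$$L_\infty\Big(\int gX\,dt\Big)\le\int gL_\infty(X)\,dt\quad\text{for bounded measurable }g\ge0.\tag{2.3}$$

A *weighted mean* of $X$ is an integral $\int GX\,dt$ in which $G$ is measurable and lies between two positive constants.

**Lemma 1.** *Let $x$ be an arc on $[0,T]$ with $x(0)=0$ and $I(x)<+\infty$. Then $x\equiv0$ if either* (a) *$L_\infty(X)\le c|X|$ a.e. for some constant $c$, or* (b) *some weighted mean of $X$ lies in $-D$.*

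*Proof.* The cone where $L_\infty\le c|\cdot|$ is closed, and by (2.2) it contains no point $(0,v)$ with $v\neq0$. Hence $|v|\le c'|x|$ on this cone, and (a) follows from Gronwall's inequality.

In case (b), let $G$ be the weight and let $0\le g\le G$. By (2.3), both $\int gX$ and $-\int gX=\int(G-g)X-\int GX$ lie in $D$. Thus $X$ lies a.e. in the subspace $D\cap(-D)$. On this subspace $L_\infty$ is finite and sublinear, so (a) applies. ∎

**Lemma 2.** *Let $Q$ be $R^n$ or a single point of $R^n$. Suppose there is no dual arc on $[0,T]$ with $p(T)\in Q$ and $M(p,\dot p)$ bounded above. In the first case there are loops of every length greater than $T$. In the second case there is an arc $x\not\equiv0$ on $[0,T]$ with $x(0)=0$ and $I(x)<+\infty$.*

*Proof.* Let $\mathcal P$ be the convex set of continuous functions $(p,w)$ on $[0,T]$ whose range lies in some polytope contained in $E$. The function $M$ is bounded above on each such polytope. The functions

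$$t\mapsto p(t)-q+\int_t^Tw(s)\,ds,\qquad(p,w)\in\mathcal P,\ q\in Q,$$

therefore form a convex subset of $C([0,T];R^n)$ that omits $0$. This set has interior points by (2.1), because the Volterra operator $p\mapsto p+\int_t^TBp$ is invertible. Separation gives a nonzero vector measure $\nu$ on $[0,T]$ such that, with $x(t)=\nu((-\infty,t])$,

$$\int p\cdot d\nu+\int_0^Tw\cdot x\,dt\le q\cdot x(T)\quad\text{for }(p,w)\in\mathcal P,\ q\in Q.\tag{2.4}$$

If $x$ vanished a.e. on $[0,T]$, then $\nu$ would be a point mass at $T$, and (2.4) for constant pairs would contradict (1.2).

Let $\eta$ be a smooth probability density supported in $[0,\delta]$, and put $x_\delta=\eta*x$. Then $x_\delta(0)=0$, and $x_\delta\not\equiv0$ on $[0,T]$ if $\delta$ is small. If $(p,w):R\to E$ is measurable and takes finitely many values, then $t\mapsto\int\eta(s)(p,w)(t+s)\,ds$ belongs to $\mathcal P$. We insert this pair in (2.4).

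If $Q=R^n$, then (2.4) forces $x(T)=0$, and the result is

$$\int_0^{T+\delta}(p\cdot\dot x_\delta+w\cdot x_\delta)\,dt\le0.$$

If $Q$ is a point, take $(p,w)=(0,w_0)$ for $t>T$. The same integral, taken over $[0,T]$, is then bounded above independently of $(p,w)$.

In either case choose $(p(t),w(t))$ to maximize the integrand among the first $k$ points of a dense sequence in $E$. As $k\to\infty$, monotone convergence gives the required bound on $I(x_\delta)$. Loops can be lengthened by setting them equal to zero. ∎

**Lemma 3.** *If $T>T^*$, there is a loop $x$ of length $T$ with $I(x)<0$.*

*Proof.* Take a loop $x$ of length $T-\delta$ with $\delta>0$. Extend it by zero and translate it so that its support begins at $0$. Put $\tilde x(t)=\int_{t-\delta}^tx\,ds$ and $\alpha=L_\infty(X)$. The arc $\tilde x$ vanishes at $0$ and $T$, and (2.3) gives

$$L_\infty(\tilde X(t))\le\int_{t-\delta}^t\alpha\,ds.$$

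The right side has integral $\delta I(x)\le0$. So $I(\tilde x)<0$ unless equality holds for almost every $t$.

Suppose equality holds at some $t\in(0,\delta)$. If $|g|\le1$ and $\int_0^tgX=0$, then

$$\int_0^t\alpha=L_\infty\Big(\int_0^t(1\pm g)X\Big)\le\int_0^t\alpha\pm\int_0^tg\alpha,$$

so $\int_0^tg\alpha=0$. Hence $\alpha$ is a.e. on $[0,t]$ a linear combination of the components of $X$. Lemma 1(a) gives $x=0$ on $[0,t]$, a contradiction. ∎

We use the following facts of real algebraic geometry [2], [5]. A set defined from semialgebraic sets by quantifiers over the reals is semialgebraic, and sentences of this kind with algebraic coefficients are decidable. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is analytic for large $\lambda$, and is either eventually zero or asymptotic to $c\lambda^\gamma$ with $c\ne0$ and $\gamma$ rational.

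In particular, $L_\infty$, $D$ and $K$ are semialgebraic if $L$ is, and $\rho_C$ is semialgebraic if $C$ is. A zero of the Lipschitz function $\rho_C$ makes $\int\rho_C^{-2}$ diverge. For semialgebraic $C$ we conclude that

$$\int\rho_C^{-2}d\lambda<+\infty\iff\rho_C\text{ has no zero and is not }O(|\lambda|^{1/2})\text{ at either end of the axis.}\tag{2.5}$$

Finally, two points $k,k'$ of $K$ lie in the same open face exactly when the segment joining them can be prolonged in $K$ at both ends. That is,

$$k-\delta k'\in K\ \text{ and }\ k'-\delta k\in K\quad\text{for some }\delta>0.\tag{2.6}$$

The open faces of a semialgebraic $K$ thus form a semialgebraic family.

## 3. Two constructions and the proofs of the main results

The first construction passes from arcs to discs. The Laplace transform of a loop is an eigenvector at every complex $\zeta$. However, its weight $e^{-\zeta t}$ is only sure to have positive real part when $|\operatorname{Im}\zeta|$ is of order $1/T$. We replace the exponential by the resolvent of an operator of finite rank adapted to the arc.

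**Lemma 4.** *Let $z\not\equiv0$ be an arc in $R^d$ on $[0,T]$ with $z(0)=0$. There is a continuous function $\sigma>0$ on $R$ with*

$$\int\sigma^{-2}d\lambda\le32\pi^2d^2T$$

*and the following property. For each sufficiently large $\lambda$, and for every real $\lambda$ if $z(T)=0$, there is a polynomial $u$ of degree less than $d$, with coefficients in $R^d$, such that $\operatorname{Re}U(\zeta)$ is a weighted mean of $(z,\dot z)$ whenever $|\zeta-\lambda|\le\sigma(\lambda)$.*

*Proof.* Let $V$ be the span of the components of $z$, of dimension $k\le d$. Let $b(t)$ be a column whose entries form a basis of $V$. Put

$$G_j(\lambda)=\int_0^Tt^je^{-2\lambda t}\,b\,b^{\mathsf T}dt,\qquad m(\lambda)=\operatorname{tr}(G_0^{-1}G_1).$$

Then

$$m'=-2\operatorname{tr}(G_0^{-1}G_2)+2\operatorname{tr}\big((G_0^{-1}G_1)^2\big),$$

and these traces do not depend on the basis.

Fix $\lambda$. Choose an $L^2$-orthonormal basis $e_1,\dots,e_k$ of $e^{-\lambda t}V$ with $\int te_ie_j\,dt=m_i\delta_{ij}$, and define $s_i>0$ by $s_i^2=\int(t-m_i)^2e_i^2\,dt$. In this basis

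$$m=\sum m_i\in[0,kT],\qquad m'=-2\sum s_i^2.\tag{3.1}$$

(The second identity is the variance formula familiar from determinantal point processes.) Set $\sigma=(32\pi^2k|m'|)^{-1/2}$. By (3.1), $\int|m'|\,d\lambda\le kT$, which gives the bound on $\int\sigma^{-2}$.

Let $a_i=\int|e_i|\,dt$. The Cauchy–Schwarz proof of Carlson's inequality [3] gives

$$a_i^2\le\int e_i^2\Big(1+\frac{(t-m_i)^2}{s_i^2}\Big)dt\cdot\int_{R}\Big(1+\frac{t^2}{s_i^2}\Big)^{-1}dt=2\pi s_i.$$

Consequently

$$\kappa:=\sum a_i^2\le2\pi\Big(k\sum s_i^2\Big)^{1/2}=\frac1{4\sigma(\lambda)}.\tag{3.2}$$

For bounded complex functions $g$ on $[0,T]$ define

$$(Jg)(t)=\sum_i\Big(\int_0^Tge_i\,ds\Big)\int_t^Te_i\,ds.$$

In the supremum norm, $\|J\|\le\kappa$. Put $\omega=e^{-\lambda t}z$. The components of $\omega$ lie in the span of the $e_i$, and $\omega(0)=0$, $(Jg)(T)=0$. Integration by parts therefore gives

$$\int(Jg)\dot\omega\,dt=\int g\omega\,dt.\tag{3.3}$$

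Next we choose a real function $g_0$ with

$$\int g_0\dot\omega\,dt=0,\qquad\|g_0-1\|\le\tfrac1{10}.\tag{3.4}$$

If $z(T)=0$, take $g_0=1$. Otherwise, by continuity, $z(T)$ is a finite combination $\sum\beta_jz(t_j)$ with all $t_j<T$. Then $g_0=1-\sum\beta_je^{-\lambda(T-t_j)}\chi_{[0,t_j]}$ satisfies (3.4) for large $\lambda$.

Let $\zeta=\lambda+h$ with $|h|\le\sigma(\lambda)$. By (3.2) the equation $g=g_0+hJg$ has a unique solution, and $\|g-g_0\|\le\|g_0\|/3$. By (3.3) and (3.4), $\int g\dot\omega=h\int g\omega$. Equivalently,

$$\int ge^{-\lambda t}\dot z\,dt=\zeta\int ge^{-\lambda t}z\,dt.\tag{3.5}$$

It remains to clear denominators. Let $\Gamma_{ij}=\int_0^Te_i(t)\int_t^Te_j(s)\,ds\,dt$ and $\Delta(h)=\det(\mathrm{Id}-h\Gamma)$. The vector with components $\int ge_i$ is mapped by $\mathrm{Id}-h\Gamma$ to the real vector with components $\int g_0e_i$. By Cramer's rule,

$$u(\zeta)=\Delta(h)\int g\omega\,dt$$

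is a polynomial of degree less than $k$ with real coefficients.

Since $|\Gamma_{ij}|\le a_ia_j$, Hadamard's inequality bounds the sum of the absolute values of the principal minors of order $j$ by $j^{j/2}\kappa^j/j!\le\kappa^j$. Hence $|\Delta(h)-1|\le1/3$, and

$$\|\Delta(h)g-1\|\le\Big(\frac13\cdot\frac43+\frac13\Big)\frac{11}{10}+\frac1{10}<1.$$

By (3.5), $\operatorname{Re}U(\zeta)$ is the weighted mean of $(z,\dot z)$ with weight $e^{-\lambda t}\operatorname{Re}(\Delta(h)g)$. ∎

The second construction passes from discs to arcs. We superpose exponential solutions whose rate drifts from $+\infty$ to $-\infty$ in finite time. Patching exponentials of varying rate is a classical way to build examples of nonuniqueness in the Cauchy problem [6, §13.6]. Here the discs supply the room needed to stay in the cone.

**Lemma 5.** *Let $C\subset R^d\times R^d$ be a semialgebraic, relatively open, convex cone with $0\notin C$.*

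(a) *If $\int\rho_C^{-2}d\lambda<+\infty$, there is a continuously differentiable $z$ on some interval $[0,T]$ with $z(0)=z(T)=0$ and $(z,\dot z)\in C$ on $(0,T)$.*

(b) *If $\rho_C(\lambda)$ is not $O(\lambda^{1/2})$ as $\lambda\to+\infty$, the same holds without the condition $z(T)=0$.*

*Proof.* We begin with (a). Let $S$ be the span of $C$, and write $\langle\lambda\rangle=(1+\lambda^2)^{1/2}$. By (2.5) there are $c>0$ and a rational $\gamma\in(\frac12,1]$ such that

$$\rho_C(\lambda)>r(\lambda):=c\langle\lambda\rangle^\gamma\quad\text{for all }\lambda.$$

Choose $u_\lambda$ of degree at most $n$, with the norms of its coefficients adding up to 1, so that $\operatorname{Re}U_\lambda(\zeta)\in C$ for $|\zeta-\lambda|\le r(\lambda)$. The coefficients of $U_\lambda$ lie in $S$. The choice can be made measurably and so that, for some $c_1>0$ and $N\ge0$,

$$C\text{ contains the ball in }S\text{ with center }U_\lambda(\lambda)\text{ and radius }c_1\langle\lambda\rangle^{-N}.\tag{3.6}$$

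Indeed, for large $|\lambda|$ take a semialgebraic selection. The distance from $U_\lambda(\lambda)$ to $S\setminus C$ is then a positive semialgebraic function. On the remaining compact interval finitely many polynomials suffice, since one that serves for $\lambda$ also serves on a compact neighborhood of $\lambda$.

Write $U_\lambda(\zeta)=\sum_{k=0}^{n+1}U_{\lambda,k}(\zeta-\lambda)^k$. Averaging $(1\pm\cos k\tau)\operatorname{Re}U_\lambda(\lambda+r(\lambda)e^{i\tau})$ over $\tau$ gives

$$U_{\lambda,0}\pm\tfrac12r(\lambda)^kU_{\lambda,k}\in\operatorname{cl}C,\qquad k\ge1.\tag{3.7}$$

Let $0<\varepsilon\le\delta\le\frac12$ be parameters. Since $\gamma>\frac12$, a maximal solution of

$$\dot\mu=-\varepsilon^2\langle\mu\rangle^{\gamma+1/2}$$

runs from $+\infty$ to $-\infty$ on a bounded interval, which we take to be $(0,T)$. With $\beta=\frac32-\gamma$, the function $\phi=\exp(-\langle\mu\rangle^\beta/(\beta\varepsilon^2))$ satisfies $\dot\phi=\mu\phi$. Define

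$$\theta_\lambda=\frac{\mu-\lambda}{\varepsilon\langle\lambda\rangle^{1/2}},\qquad f_\lambda=\frac{\phi}{\cosh\theta_\lambda},\qquad z(t)=\int u_\lambda\Big(\frac d{dt}\Big)f_\lambda(t)\,d\lambda.\tag{3.8}$$

Below, $A$ denotes constants independent of $t$, $\lambda$ and $\varepsilon$. Until $\delta$ is fixed they are independent of $\delta$ too. For $1\le k\le n+1$, repeated differentiation gives

$$|\mu^{(k)}|\le A\varepsilon^{2k}\langle\mu\rangle^{1+k(\gamma-1/2)}.\tag{3.9}$$

All derivatives of $\log\cosh$ of positive order are bounded, so

$$|f_\lambda^{(k)}|\le A\langle\mu\rangle^{2k}f_\lambda.\tag{3.10}$$

Locally uniformly in $t$, the function $f_\lambda$ decays faster than any power of $|\lambda|$. Thus $z$ is continuously differentiable on $(0,T)$, and

$$(z,\dot z)=\int U_\lambda(d/dt)f_\lambda\,d\lambda\in S.\tag{3.11}$$

Fix $t$. Call $\lambda$ *near* if $|\mu-\lambda|\le\delta\langle\lambda\rangle^\gamma$, and *far* otherwise.

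For near $\lambda$ we have $\frac12\langle\lambda\rangle\le\langle\mu\rangle\le\frac32\langle\lambda\rangle$. Then (3.9) yields

$$|\theta_\lambda^{(k)}|\le A(\varepsilon\langle\lambda\rangle^\gamma)^k,\qquad|\mu^{(k)}|\le A(\varepsilon\langle\lambda\rangle^\gamma)^{k+1}.$$

The derivative of $\log(e^{-\lambda t}f_\lambda)$ is $\mu-\lambda-\dot\theta_\lambda\tanh\theta_\lambda$. Hence the $k$th derivative of this logarithm is at most $A(\delta\langle\lambda\rangle^\gamma)^k$ in absolute value, and it follows that

$$|(d/dt-\lambda)^kf_\lambda|\le A(\delta\langle\lambda\rangle^\gamma)^kf_\lambda.$$

Fix $\delta$ so small that the right side is at most $r(\lambda)^kf_\lambda/(4n+4)$ for $1\le k\le n+1$. By (3.7),

$$U_\lambda(d/dt)f_\lambda\in\tfrac12f_\lambda U_{\lambda,0}+\operatorname{cl}C\quad\text{for all near }\lambda.$$

The values of $\lambda$ with $|\lambda-\mu|\le\varepsilon$ are near and satisfy $f_\lambda\ge\phi/2$. By (3.6), the near part of (3.11) is therefore the center of a ball in $S$, contained in $\operatorname{cl}C$, of radius

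$$A^{-1}\varepsilon\,\phi\,\langle\mu\rangle^{-N}.\tag{3.12}$$

For far $\lambda$, put $Y=\langle\lambda\rangle+\langle\mu\rangle$. Then $Y\le3\max\{\langle\lambda\rangle,|\mu-\lambda|\}$, whence $Y^\gamma\le3|\mu-\lambda|/\delta$. It follows that

$$f_\lambda\le2\phi\exp\Big(-\frac{\delta Y^{\gamma-1/2}}{3\varepsilon}\Big)\le A\varepsilon^2\phi\,Y^{-N-2n-4}.$$

By (3.10), the far part of (3.11) has norm at most $A\varepsilon^2\phi\langle\mu\rangle^{-N}$. If $\varepsilon$ is small, this is less than (3.12) for every $t$. Hence $(z,\dot z)$ lies in the relative interior of $\operatorname{cl}C$, which is $C$.

The same estimates give $|(z,\dot z)|\le A\phi\langle\mu\rangle^{2n+3}$, and this tends to zero at both ends of the interval. Part (a) is proved.

In case (b) the polynomials $u_\lambda$ are available for $\lambda$ greater than some $\Lambda$. Integrate in (3.8) over these values only. The estimates remain valid on the initial interval where $\mu\ge\Lambda+1$. ∎

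**Proof of Theorem 1.** If $T<T^*$, Lemma 2 with $Q=R^n$ provides a dual arc on $[0,T]$. Under our assumptions, [11, Theorem 3] states that such an arc implies the remaining conclusions of (a).

If $T>T^*$, take $x$ from Lemma 3. A dual arc $p$ would give $I(x)\ge\int(\dot p\cdot x+p\cdot\dot x)\,dt=0$, which is false. If $L$ is convex and $\bar x$ has finite integral, then for $s>0$

$$\int L(\bar X+sX)\,dt\le\int L(\bar X)\,dt+sI(x).\tag{3.13}$$

The arc $\bar x+sx$ has the endpoints of $\bar x$, and the right side tends to $-\infty$ with increasing $s$. ∎

**Proof of Theorem 2.** Let $x$ be a loop of length $T$. Define $y$ by $y(0)=0$ and $\dot y=L_\infty(X)-I(x)/T$. Then $z=(x,y)$ vanishes at both ends, and $(z,\dot z)\in K$ a.e.

By (2.6), all weighted means of $(z,\dot z)$ lie in one open face $C$. By Lemma 1(b), $C\ne K\cap(-K)$, so $0\notin C$. In particular the polynomials supplied by Lemma 4, with $d=n+1$, are nonzero. Hence $\rho_C\ge\sigma$ and $\Theta\le32\pi^2(n+1)^2T$. This proves the estimate.

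To see that $\Theta>0$, let $C$ be any open face with $0\notin C$. Suppose $u=(\xi,\eta)$, with $\eta$ scalar, has $\operatorname{Re}U\in C$ for $|\zeta|\le r$, where $r>0$. Then $\xi=\sum\xi_k\zeta^k$ is nonzero, since otherwise $U(0)\in K\cap(-K)$. Put $b=\max r^k|\xi_k|$. By (2.2),

$$\operatorname{Re}(\zeta\eta)\ge|\operatorname{Re}(\zeta\xi)|-a|\operatorname{Re}\xi|.$$

Average over $|\zeta|=r$, and bound the first term on the right from below by a Fourier coefficient. The result is $0\ge rb/2-a(n+1)b$. Thus $\rho_C(\lambda)\le2a(n+1)+|\lambda|$, and $\Theta\ge1/(a(n+1))$. ∎

**Proof of Theorem 3 and the Corollary.** Conditions (b) and (c) are equivalent by (2.5), and (b) implies (a) by Theorem 2.

Suppose $\Theta<+\infty$. Lemma 5(a) gives an arc $z=(x,y)$, vanishing at both ends, with $(z,\dot z)$ in an open face that omits $0$. Then $I(x)\le\int\dot y\,dt=0$. If $x$ vanished identically, we would have $\dot y\ge0$ and hence $z\equiv0$, which is impossible. So $x$ is a loop, and $T^*<+\infty$.

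The first statement of the Corollary now follows from Theorem 1. For the second, (2.6) replaces the quantifier over faces in (c) by one over points of $K$. The polynomials in (1.3) have bounded degree, so (c) is a sentence with finitely many real quantifiers. ∎

**Proof of Theorem 4.** Reversal of time exchanges the endpoints and replaces $\rho_D(\lambda)$ by $\rho_D(-\lambda)$. It suffices to treat $|c_1|\to\infty$ and $\lambda\to+\infty$.

(a) Suppose $x\not\equiv0$, $x(0)=0$ and $I(x)<+\infty$. The weighted means of $X$ lie in $D$ by (2.3), and they are nonzero by Lemma 1(b). Lemma 4 gives $\rho_D\ge\sigma$ on a half-line, contrary to the hypothesis. There is thus no such arc, and in particular no loop.

By Lemma 2, each $q\in R^n$ is the terminal value of a dual arc on $[0,T]$ along which $M$ is bounded above. Integrating $L(x,\dot x)\ge\dot p\cdot x+p\cdot\dot x-M(p,\dot p)$, we obtain

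$$F(T,c_0,c_1)\ge q\cdot c_1-A_q(1+|c_0|).$$

Letting $q$ run through large positive and negative multiples of the coordinate vectors gives (1.5).

(b) We may assume that $\rho_D(\lambda)>\lambda^\gamma$ for large $\lambda$, with rational $\gamma\in(\frac12,1)$. Select semialgebraically nonzero polynomials $u_\lambda$ satisfying (1.3) for $D$ with $r=\lambda^\gamma$. Their coefficients are analytic on some half-line $\lambda>\Lambda$.

Let $S$ be the span of all coefficients of the $U_\lambda$ with $\lambda>\Lambda$, and let $\Omega$ be the interior of $D\cap S$ in $S$. The leading coefficient of $U_\lambda$ has the form $(0,v)$ with $v\ne0$, so it is not in $D$. Therefore $0\notin\Omega$.

Fix a large $\lambda$. By analyticity there are finitely many $\lambda_i\in(\lambda,\lambda+1)$ such that the coefficients of the $U_{\lambda_i}$ span $S$. Put $u=\sum u_{\lambda_i}$. We claim that $\operatorname{Re}U(\zeta)\in\Omega$ for $|\zeta-\lambda|\le\lambda^\gamma-2$.

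Otherwise some nonzero linear functional $\ell$ on $S$, nonnegative on $D\cap S$, would vanish at $\operatorname{Re}U(\zeta)$ for such a $\zeta$. Each $\ell(\operatorname{Re}U_{\lambda_i})$ would be a nonnegative harmonic function with an interior zero, hence identically zero. Then $\ell$ would annihilate $S$, a contradiction.

The function $L_\infty$ is continuous on $\Omega$, so the cone

$$C=\{((x,y),(v,\alpha))\mid(x,v)\in\Omega,\ \alpha>L_\infty(x,v)\}$$

is relatively open. It is also convex and semialgebraic, and it omits $0$. The closed disc above lies in $\operatorname{Re}\zeta>0$. Adjoining a large positive constant to $u$ as its last component, we see that $\rho_C(\lambda)\ge\lambda^\gamma-2$.

Lemma 5(b) now gives an arc $x$ with $x(0)=0$ and $I(x)<+\infty$ that does not vanish identically on any initial interval. Given $T$, truncate $x$ and precede it by an interval of rest, so that it is defined on $[0,T]$ and $x(T)\neq0$. By (3.13), $F(T,\bar x(0),\bar x(T)+sx(T))$ is bounded above by an affine function of $s>0$. Hence (1.5) fails. ∎

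## 4. Examples and application to control problems

**Example 1.** Let $\gamma\in(0,1)$ be rational. Consider the problem of minimizing

$$\int\Big(\frac{\ddot\varphi^2}{\varphi}-\varphi\Big)dt\quad\text{subject to}\quad\frac{d^2}{dt^2}\log\varphi\ge-\Big\langle\frac{\dot\varphi}{\varphi}\Big\rangle^{2\gamma},$$

with state $x=(\varphi,\dot\varphi)$. Precisely, put $\psi(s)=s^2-\langle s\rangle^{2\gamma}$ and

$$L(x,v)=\frac{v_2^2}{x_1}-x_1\quad\text{if }x_1>0,\ v_1=x_2,\ v_2\ge x_1\psi(x_2/x_1).$$

Let $L(0,0)=0$, and let $L=+\infty$ elsewhere.

Since $\psi''\ge2-2\gamma$, the function $\psi$ is convex and superlinear. Hence $L$ is sublinear and lower semicontinuous, and $L_\infty=L$. It is semialgebraic. Its Hamiltonian is at most $p_1x_2+(1+p_2^2/4)x_1$, so (1.2) holds. On the other hand $H_1(x,p)=+\infty$ when $x_1>0$ and $p_2>0$, so [11, Theorem 2] applies for no value of $\gamma$.

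There is an $A$ such that $(s-\lambda)^2+A\langle\lambda\rangle^{2\gamma}>\langle s\rangle^{2\gamma}$ for all real $s$ and $\lambda$. Therefore

$$v_2-2\lambda x_2+(\lambda^2+A\langle\lambda\rangle^{2\gamma})x_1>0\quad\text{on }D\setminus\{0\}.$$

A nonzero polynomial satisfying (1.3) for $D$ on a disc has $u_2=\zeta u_1$, and $\operatorname{Re}u_1>0$ there by the minimum principle. Thus $((\zeta-\lambda)^2+A\langle\lambda\rangle^{2\gamma})u_1(\zeta)$ has positive real part on the disc, which must omit its zeros. This gives

$$\rho_D(\lambda)\le A^{1/2}\langle\lambda\rangle^\gamma.$$

In the other direction, take $u=(1,\zeta)$ and $\zeta=s+i\tau$. Then $\operatorname{Re}U=((1,s),(s,s^2-\tau^2))$, and the inequality constraint holds strictly when $|\tau|<\langle s\rangle^\gamma$. Let $C$ be the relative interior of $K$. For $\lambda\ne0$, adjoining to $u$ a large constant of the sign of $\lambda$ gives

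$$\rho_C(\lambda)\ge\tfrac12\min\{|\lambda|,\langle\lambda\rangle^\gamma\}.$$

Adjoining the constant $0$ gives $\rho_C(0)>0$, because $L((1,0),(0,0))=-1$.

If $\gamma\le\frac12$, Theorem 4 shows that optimal arcs exist on all intervals and that (1.5) holds. If $\gamma>\frac12$, Theorems 3 and 1 show that $F(T,\cdot,\cdot)$ has no finite value for large $T$. Yet for every $\gamma$ and every real $\lambda$,

$$L(x,\lambda x)=(\lambda^4-1)x_1\quad\text{if }x_1\ge0,\ x_2=\lambda x_1,$$

and $L(x,\lambda x)=+\infty$ otherwise. The real eigenvectors and their costs are the same on both sides of the threshold.

**Example 2.** Semialgebraicity cannot be omitted from Theorem 3 or Theorem 4(b). Let $n=1$ and $L(x,v)=xe^{|v|/x}-2x$ for $x>0$, with $L(0,0)=0$ and $L=+\infty$ elsewhere. This function is sublinear and satisfies our assumptions.

The polynomial $u=1$ shows that $\rho_D\equiv+\infty$. Adjoining constants as in Example 1 gives $\rho_C(\lambda)\ge|\lambda|/2$ and $\rho_C(0)>0$ for the interior $C$ of $K$. Hence $\Theta<+\infty$.

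However, for $0<x\le1/e$,

$$\frac{|v|}{x\log(1/x)}\le1+xe^{|v|/x}.$$

Along an arc with $I(x)<+\infty$, the function $\log\log(1/x)$ therefore has finite variation on each interval where $0<x\le1/e$. As in Osgood's uniqueness theorem, such an arc can neither leave nor reach $0$. So $T^*=+\infty$, and (1.5) follows from Lemma 2 as in the proof of Theorem 4(a).

**Control problems.** Suppose that an autonomous control integrand satisfies the hypotheses of [11, Theorem 6], and let $L(x,v)$ be its minimum over the control variable. That theorem shows that the control problem has the minimum value function (1.1), and that every optimal arc is realized by a measurable control. If $L$ meets the assumptions of §1, the results above apply to the control problem.

Minimization over the control preserves both convexity and semialgebraicity. Within this class, the Corollary therefore decides whether optimal controls exist on all intervals for linear dynamics with convex semialgebraic costs and constraints. These may include state constraints and unbounded control regions.
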